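# A $\sqrt{\log N}$ Threshold for Near-Isometric $\ell_1$ Embedding of Sparse Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many dimensions are needed to embed $N$ categorical vectors, each with at most $s$ non-missing attributes, into $\ell_1$ so that all Hamming distances are preserved within a factor $1+\epsilon$. The embedding may be non-linear and may depend arbitrarily on the data. For every fixed, sufficiently small $\epsilon$ and all $s\le\log N$, we show that the answer is $\log N+s\sqrt{\log N}$, up to factors polynomial in $\log\log N$. Thus the Johnson–Lindenstrauss dimension $O(\log N)$ is attainable up to density about $\sqrt{\log N}$, and no further. The upper bound holds for every $s$ and for real-valued sparse vectors. It is an existence result, and we claim no efficient algorithm for finding the embedding.

## 1 Introduction

A categorical vector is an element $u\in\{0,1,\dots,c\}^n$, where $0$ marks a missing attribute. Its *density* is the number of its non-missing attributes. The Hamming distance $HD(u,v)$ counts the positions in which $u$ and $v$ differ.

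Verma, Pratap and Bera [1] proposed the `Cabin` sketch for such data, whose length is governed by the density rather than by $n$. `Cabin` is built from random hash functions, and its authors close by asking whether better ones can be designed from knowledge of the data, or learned from it. We study how much such knowledge can be worth when the sketches must reproduce every pairwise distance.

**Problem statement:** Call $f:X\to\mathbb R^d$ an *$\epsilon$-sketch* of a dataset $X$ if
$$HD(u,v)\le\|f(u)-f(v)\|_1\le(1+\epsilon)\,HD(u,v)\qquad\text{for all }u,v\in X.$$
Find the least dimension $d_\epsilon(N,s)$ in which every set of at most $N$ categorical vectors of density at most $s$ has an $\epsilon$-sketch. There is no restriction on $n$, on $c$, or on how $f$ depends on $X$.

Random hashing gives dimension $O_\epsilon(s\log N/\log s)$ for $2\le s\le N$. This cannot be improved with unweighted binary sketches, even learned and rescaled ones. Indeed, take the zero vector, one vector of density $s$, and $N-2$ vectors of density one. A unit of distance corresponds to at most $d/s$ bits, so for $\epsilon\le1$ there are $N-2$ distinct words in a Hamming ball of radius $2d/s$. This is why we allow real coordinates.

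For real coordinates, the Euclidean case suggests the answer $O(s+\log N)$. We show that this guess is false, and that the hashing bound is not optimal either.

**Our results:** The following statement combines Theorems 1 and 2.

> **Main theorem.** There is an absolute constant $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, $N\ge16$ and $1\le s\le\log N$,
> $$\Omega\Big(\log N+\frac{s\sqrt{\log N}}{(\log\log N)^6}\Big)\le d_\epsilon(N,s)\le2^{O(1/\epsilon)}\Big(\log N+s\sqrt{\log N\log\log N}\Big).$$

For fixed $\epsilon\le\epsilon_0$, we obtain the following picture.

- **A threshold:** Dimension $O(\log N)$ suffices when $s\le\sqrt{\log N/\log\log N}$. It does not suffice when $s\ge\sqrt{\log N}(\log\log N)^7$. At $s=\lfloor\log N\rfloor$ the optimal dimension is $(\log N)^{3/2+o(1)}$.
- **The value of learning:** For $200\le s\le\frac13\log N$, data-oblivious maps need dimension $\Omega(s\log N/\log s)$, even if they are non-linear (Proposition 1). In this range, knowing the data saves a factor of $\min\{s,\sqrt{\log N}\}$ in the worst case, up to powers of $\log\log N$.
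- **Real-valued data:** The upper bound holds for every $s$, and for all points of any union of $N$ coordinate subspaces of $\ell_1$ of dimension $s$.

For the upper bound, we represent each attribute by prefixes of a random string. The prefixes are short if the attribute is predictable from the rest of the vector, and long otherwise. A submodular code length lets these lengths change slowly from point to point.

For the lower bound, we show that every short sketch implicitly decides which attributes get short representations, and that erasing one attribute changes only $O(1)$ of these decisions. We then build a dataset in which predictability results from many weak correlations, so that no such stable decision is possible.

**Organisation of the paper:** Section 2 reviews earlier work and Section 3 collects tools. Section 4 constructs the sketch, Section 5 proves the lower bounds, and Section 6 lists open questions.

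## 2 Related work

The Johnson–Lindenstrauss lemma [3] reduces any $N$ Euclidean points to dimension $O(\epsilon^{-2}\log N)$. Brinkman and Charikar [4] showed that no such statement holds in $\ell_1$, so some assumption such as sparsity is needed. BinSketch [2] and `Cabin` [1] exploit sparsity in a different setting, in which a separate decoder estimates distances with additive error.

Berinde et al. [5] used expanders to embed all $s$-sparse vectors linearly into $\ell_1$ with dimension $O(\epsilon^{-2}s\log(n/s))$. The closest work to ours is that of Indyk and Razenshteyn [6], who treat vectors whose supports come from a prescribed family. Their method gives the bound $O_\epsilon(s\log N/\log s)$ quoted above, and they prove that it is optimal for *linear* maps on block-sparse vectors. In $\ell_2$, dimension $O_\epsilon(s+\log N)$ suffices for any family of $N$ supports [7]. Silwal, Woodruff and Zhang [8] give non-linear embeddings of non-negative sparse vectors, with dimension of order $s\log(Ns)$ for fixed $\epsilon$.

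Lee, de Mesmay and Moharrami [9] embed $N$-point tree metrics into $\ell_1$ with dimension $O_\epsilon(\log N)$, using a variable number of coordinates per edge. Such metrics are isometric to sets of $O(\log N)$-sparse vectors, and our lower bound shows that their theorem does not extend to all sets of that sparsity. For fixed $\epsilon$ and density $O(\log N)$, we know of no earlier super-logarithmic lower bound against arbitrary maps.

Our proofs borrow several ideas.

- Allocating bits by conditional information goes back to Slepian and Wolf [10].
- Lemma 2 is modelled on the approximate submodularity of Kolmogorov complexity [11].
- Lemmas 4 and 5 use parametric submodular optimisation, as developed by Fujishige [12] and Topkis [13].
- Lemma 8(c) adapts the sparsify-and-count argument of [6].
- The exponential clocks in Section 5.2 are a smoothed form of correlated sampling, as used in [14, 15].

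## 3 Background

Logarithms are in base 2. We write $K+a$ and $K-a$ for $K\cup\{a\}$ and $K\setminus\{a\}$, and put $x(K)=\sum_{a\in K}x_a$ and $y_+=\max\{y,0\}$. The map
$$u\mapsto\tfrac12\sum_{i:\,u_i\ne0}\big(e_i+e_{(i,u_i)}\big)\tag{1}$$
turns Hamming distance into $\ell_1$ distance, and density $s$ into $2s$ non-zero entries.

### 3.1 Revisiting linear hashing

The following is a weighted form of the expander argument of [5, 6].

**Lemma 1.** *Let $V$ be a finite set with integer weights $k_v\ge1$. Let $\mathcal S$ be a family of subsets of $V$, closed under taking subsets, with $k(S)\le B$ for all $S\in\mathcal S$. Let $r\ge3$ be an integer and $d=\lceil4er^2B\rceil$. There is a random linear map $\Pi:\mathbb R^V\to\mathbb R^d$, not depending on $\mathcal S$, such that*
$$(1-2/r)\|z\|_1\le\|\Pi z\|_1\le\|z\|_1\quad\text{for all }z\text{ with }\operatorname{supp}z\in\mathcal S,$$
*except with probability at most $\sum_{\emptyset\ne S\in\mathcal S}(k(S)/4B)^{k(S)}$.*

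*Proof.* Throw $rk_v$ balls for each $v$ independently into $d$ bins. Each ball of $v$ adds the load $z_v/(rk_v)$ to its bin. This defines $\Pi z$, and the upper bound is clear.

The number of balls of $S$ exceeds the number of bins they occupy by $k(S)$ or more with probability at most
$$\binom{rk(S)}{k(S)}\Big(\frac{rk(S)}d\Big)^{k(S)}\le\Big(\frac{k(S)}{4B}\Big)^{k(S)}.$$
Suppose that this happens for no non-empty $S\in\mathcal S$. In each bin, mark all balls except one of largest absolute load. For any $y>0$, the balls of absolute load above $y$ are the balls of some $S\in\mathcal S$, so at most a $1/r$ fraction of them are marked. Integrating over $y$, the marked balls have total absolute load at most $\|z\|_1/r$. Cancellation loses at most twice this amount. ∎

Suppose that $\mathcal S$ consists of the subsets of $N$ sets of size at most $s$, where $s\ge2$. Take every weight to be $k=2+\lceil\log N/\log s\rceil$, and $B=sk$. Since $(m/4s)^m\le1/(4s)$ for $1\le m\le s$, the failure probability is at most $N(4s)^{1-k}\sum_{m\ge1}(e/4)^m<1/2$. Hence oblivious hashing achieves
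$$d=O\big(r^2s(1+\log N/\log s)\big).\tag{2}$$

### 3.2 Standard tools

**Fact 1** (Friedgut, Kalai and Naor [16]). There is a constant $\alpha\ge1$ with the following property. A function $\{\pm1\}^s\to\{\pm1\}$ with Fourier weight at most $\delta$ above level one differs from a constant, or from some $\pm x_i$, on at most an $\alpha\delta$ fraction of the inputs.

**Fact 2** (Hypercontractivity [17, Ch. 9]). A polynomial $P$ of degree two in independent uniform signs satisfies $\|P\|_q\le(q-1)\|P\|_2$ for $q\ge2$.

**Fact 3** (Gaussian interpolation [18]). Let $Y(x)$ be a centred Gaussian vector with continuously differentiable covariance $\Sigma(x)$, and let $\phi$ be smooth with bounded derivatives. Then $\frac d{dx}\mathbb E\phi(Y)=\frac12\sum_{a,b}\Sigma'_{ab}\,\mathbb E\,\partial_a\partial_b\phi(Y)$.

**Fact 4** (Kerdock bases [19]). If $D$ is a power of 4, then $\mathbb R^D$ has $D/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm1/\sqrt D$.

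## 4 The learned sketch – algorithm and analysis

By (1), it suffices to embed a union of $N$ coordinate subspaces of dimension $s$. We split each coordinate into its positive and negative parts, which preserves $\ell_1$ distances, and take all pairwise unions of supports. This replaces $N$ by $N^2$ and $s$ by $4s$, which affects only constants.

After renaming, the setting is as follows. We have a finite set $U$ and a family $\mathcal A$ of at most $N$ subsets of $U$, each of size at most $s$, where $s\ge4$. Let $\Delta$ be the family of all subsets of members of $\mathcal A$. We must preserve $\|x-y\|_1$ for all $x,y\ge0$ with $\operatorname{supp}x\cup\operatorname{supp}y\in\Delta$.

If $\log s\ge\sqrt{\log N}$, then (2) already gives dimension $O(\epsilon^{-2}s\sqrt{\log N})$. We therefore assume $\log s<\sqrt{\log N}$. Put $M=3s$.

### 4.1 A submodular code length

**Lemma 2.** *There are a number $B=O(\log N+s\sqrt{\log N\log\log N})$ with $B\ge s$, and a function $C$ on the subsets of $U$ of size at most $M$, such that:*

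*(a) $C$ is monotone, vanishes at $\emptyset$ and nowhere else, and satisfies $C(A\cup A')+C(A\cap A')\le C(A)+C(A')$ whenever $|A\cup A'|\le M$;*

*(b) $\sum_{A\ne\emptyset}(3M)^{|A|}2^{-C(A)}\le1$;*

*(c) $C(S)\le B$ for all $S\in\Delta$.*

*Proof.* Fix $U'\subseteq U$ and consider its subsets of size at most $M$. Choose a probability distribution $Q_0$ on them with full support and with $Q_0(S\cap U')\ge1/(2N)$ for all $S\in\mathcal A$. For a measure $Q\ge Q_0/3$ of total mass at most one, define
$$Q^-(K)=\frac1{|K|+1}\sum_{a\in U'\setminus K}Q(K+a),\qquad Q^+(A)=\sum_{\substack{a,b\in A\\a\ne b}}\frac{Q(A-a)\,Q(A-b)}{(|A|-1)^2\,Q^-(A-a-b)},$$
with $Q^-(K)=0$ when $|K|=M$. The mass of $Q^-$ is at most that of $Q$. Grouping terms by $K=A-a-b$ shows that the mass of $Q^+$ is at most that of $Q^-$.

Thus $Q\mapsto(Q_0+Q^-+Q^+)/3$ maps a compact convex set continuously into itself. By Brouwer's theorem it has a fixed point $Q$, which satisfies
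$$Q(K)\ge\frac{Q^-(K)}3\ge\frac{Q(K+a)}{3M},\qquad Q(K+a+b)\ge\frac{Q(K+a)\,Q(K+b)}{9(|K|+1)^2\,Q(K)}.$$
Put $H_{U'}=-\log Q$. Its first differences $H_{U'}(K+a)-H_{U'}(K)$ are at least $-\log(3M)$. Its second differences satisfy
$$H_{U'}(K+a+b)-H_{U'}(K+a)-H_{U'}(K+b)+H_{U'}(K)\le2\log(3|K|+3).$$

Now assign the elements of $U$ independently and uniformly to groups $U_1,\dots,U_g$, and put
$$H(A)=\mathbb E\sum_{j=1}^gH_{U_j}(A\cap U_j)\ge0.$$
By convexity, $\sum_A2^{-H(A)}\le1$. Also $H(S)\le g\log(6N)$ for $S\in\mathcal A$, and the first differences of $H$ are at least $-\log(3M)$. A second difference of the inner sum vanishes unless $a$ and $b$ share a group, which has probability $1/g$. By Jensen's inequality, the second differences of $H$ are therefore at most $\eta=\frac2g\log(3M/g+3)$.

Consequently,
$$C(A)=H(A)+|A|\log(3M)+\eta|A|(M-|A|/2)$$
is monotone and submodular. It remains so after we lower $C(\emptyset)$ to zero, and it satisfies (b). For $S\in\Delta$,
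$$C(S)\le g\log(6N)+s\log(9s)+3\eta s^2.$$
Taking $g=\lceil s\sqrt{\log\log N/\log N}\rceil$ gives (c). ∎

### 4.2 Names and collisions

Give each $a\in U$ an infinite binary string $h(a)$, whose prefixes we call the *names* of $a$. Let $\operatorname{lcp}(a,b)$ be the length of the longest common prefix of $h(a)$ and $h(b)$. Define
$$R(A)=\tfrac12\sum_w\big(|\{a\in A:w\text{ is a name of }a\}|-1\big)_+,$$
where $w$ ranges over non-empty finite strings. For non-empty $A$ and $a\notin A$,
$$R(A+a)-R(A)=\tfrac12\max_{b\in A}\operatorname{lcp}(a,b).$$
Hence $R$ is monotone and supermodular.

**Lemma 3.** *The strings can be chosen so that $R(A)\le C(A)$ whenever $|A|\le M$.*

*Proof.* Choose them independently and uniformly. For fixed $h(b)$ we have $\mathbb E\,2^{\operatorname{lcp}(a,b)/2}<2$. Inserting elements one at a time gives $\mathbb E\,2^{R(A)}\le(2M)^{|A|}$. By Lemma 2(b), $\mathbb E\sum_{A\ne\emptyset}2^{R(A)-C(A)}<1$. ∎

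Fix such strings and put $\theta_0=B/s\ge1$.

**Lemma 4.** *There are numbers $\rho_a(K)\ge0$, for $a\in U$ and $K\in\Delta$, with $\rho_a(\emptyset)=0$, such that:*

*(a) if $K'\subseteq K$, then $\rho_a(K')\le\rho_a(K)$ and $\sum_a(\rho_a(K)-\rho_a(K'))\le C(K)-C(K')$;*

*(b) if $a,b\in K$ are distinct, then $\operatorname{lcp}(a,b)\le4(\theta_0+\rho_a(K))$.*

*Proof.* For $\theta\ge\theta_0$, let $V_K(\theta)$ be the maximum of
$$\Psi_K(A)=R(A)-C(K\cup A)-\theta|A|\quad\text{over }|A|\le2s.$$
Comparing with $A=\emptyset$ and using Lemma 3, every maximiser satisfies $\theta|A|\le C(K)\le B$. Hence it has size at most $s$.

Let $A$ and $A'$ be maximisers for $K$ and for $K'\subseteq K$. Supermodularity of $R$ and Lemma 2(a) give
$$\Psi_K(A\cup A')+\Psi_{K'}(A\cap A')\ge\Psi_K(A)+\Psi_{K'}(A').$$
So $A\cup A'$ is a maximiser for $K$. It follows that there is a largest maximiser $A_\theta(K)$, and that it grows with $K$.

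Let $\rho_a(K)$ be the Lebesgue measure of $\{\theta\ge\theta_0:a\in A_\theta(K)\}$. The piecewise linear function $V_K$ has slope $-|A_\theta(K)|$ and eventually equals $-C(K)$. Therefore
$$\sum_a\rho_a(K)=V_K(\theta_0)+C(K).$$
Since $V_K\le V_{K'}$ and $V_\emptyset=0$, this proves (a) and $\rho_a(\emptyset)=0$.

For (b), let $\theta_0\le\theta<\operatorname{lcp}(a,b)/4$. If a maximiser $A$ omitted $a$, then passing to $A\cup\{a,b\}$ would increase $\Psi_K$ by at least $\operatorname{lcp}(a,b)/2-2\theta>0$. So $a\in A_\theta(K)$ for all these $\theta$. ∎

For $x\ge0$ with support in $\Delta$ and for $\tau>0$, let $K_\tau(x)$ be the largest maximiser of $x(K)-\tau C(K)$ over $K\subseteq\operatorname{supp}x$. For $a\in\operatorname{supp}x$, put $\tau_a(x)=\sup\{\tau:a\in K_\tau(x)\}$.

**Lemma 5.** *The set $K_\tau(x)$ exists, and:*

*(a) if $0\le y\le x$ and $\tau'\ge\tau$, then $K_{\tau'}(y)\subseteq K_\tau(x)$;*

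*(b) $\int_0^\infty C(K_\tau(x))\,d\tau=\|x\|_1$;*

*(c) $\sum_{a\in\operatorname{supp}x}x_a/\tau_a(x)=C(\operatorname{supp}x)$.*

*Proof.* Let $K$ and $K'$ be maximisers for $(x,\tau)$ and $(y,\tau')$. Then
$$x(K'\setminus K)\ge y(K'\setminus K)\ge\tau'\big(C(K')-C(K\cap K')\big)\ge\tau\big(C(K\cup K')-C(K)\big).$$
So $K\cup K'$ is a maximiser for $(x,\tau)$. This proves existence and (a).

As a function of $\tau$, the maximum falls from $\|x\|_1$ to $0$ with slope $-C(K_\tau(x))$, which gives (b). The function $\lambda\mapsto\min_K\{C(K)+\lambda x(U\setminus K)\}$, with $K\subseteq\operatorname{supp}x$, rises from $0$ to $C(\operatorname{supp}x)$ with slope $x(U\setminus K_{1/\lambda}(x))$. Integrating this slope gives (c). ∎

### 4.3 The embedding

Let $T=\lceil16/\epsilon\rceil$, and let $\mu$ be the measure $d\tau/\tau$ on $(0,\infty)$. Write $\operatorname{name}(a,\theta)$ for the name of $a$ whose length is the least power of two exceeding $4(\theta_0+\theta)$. The following map produces a vector indexed by binary strings.

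> **Algorithm 1: the variable-length embedding $F(x)$**
>
> 1. For each $a\in\operatorname{supp}x$ and $t\in(0,x_a]$, let
> $$O_{a,t}(x)=\{\tau>0:\ a\in K_\tau(x)\text{ and }\tau\rho_a(K_\tau(x))\le t\}.$$
> 2. Let $P_{a,t}(x)=O_{a,t}(x)\cap(\sigma,\infty)$, with $\sigma$ chosen so that $\mu(P_{a,t}(x))=T$.
> 3. Let $\phi_{a,t}(x)=\frac1T\int_{P_{a,t}(x)}e_{\operatorname{name}(a,t/\tau)}\,d\mu(\tau)$.
> 4. Return $F(x)=\sum_a\int_0^{x_a}\phi_{a,t}(x)\,dt$.

**Lemma 6.** *Algorithm 1 is well defined, each $\phi_{a,t}(x)$ is a probability vector, and:*

*(a) the strings in $\operatorname{supp}F(x)$ have total length at most $48e^TB$;*

*(b) $\phi_{a,t}(x)$ and $\phi_{b,t'}(x)$ have disjoint supports when $a\ne b$;*

*(c) if $0\le y\le x$, then $\sum_a\int_0^{y_a}\|\phi_{a,t}(x)-\phi_{a,t}(y)\|_1\,dt\le\frac4T\|x-y\|_1$.*

*Proof.* (a) Put $r_a=x_a/\tau_a(x)+\rho_a(\operatorname{supp}x)$. Lemmas 4(a) and 5(c) give $\sum_ar_a\le2B$. The set $O_{a,t}(x)$ is bounded and contains $(0,t/r_a)$. Hence $P_{a,t}(x)$ exists, and $t/\tau\le e^Tr_a$ on it. Since name lengths are powers of two, the names used for $a$ have total length at most $16(\theta_0+e^Tr_a)$. Summing over $a$ proves (a).

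(b) Suppose that $\tau\in O_{a,t}(x)$ and $\tau'\in O_{b,t'}(x)$ produce the same name, of length $\ell$. We may assume $\tau\le\tau'$. Then $a,b\in K_\tau(x)$, and Lemma 4(b) gives the contradiction
$$\ell\le4\big(\theta_0+\rho_a(K_\tau(x))\big)\le4(\theta_0+t/\tau)<\ell.$$

(c) Let $P$ and $P'$ be obtained from sets $O$ and $O'$ as in step 2, with cut-offs $\sigma\ge\sigma'$. Then $P\setminus P'\subseteq O\setminus O'$. As $\mu(P)=\mu(P')$, we get $\mu(P\triangle P')\le2\mu(O\triangle O')$. It therefore suffices to show that
$$\sum_a\int_0^{y_a}\mu\big(O_{a,t}(x)\triangle O_{a,t}(y)\big)\,dt\le2\|x-y\|_1.\tag{3}$$

Fix $\tau$, and write $K=K_\tau(x)$ and $K'=K_\tau(y)\subseteq K$. Consider the values $t\le y_a$ for which $\tau$ lies in the symmetric difference. Their measure is at most $y_a$ if $a\in K\setminus K'$, at most $\tau(\rho_a(K)-\rho_a(K'))$ if $a\in K'$, and zero otherwise.

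Comparing the maximiser $K'$ with $K\cap\operatorname{supp}y$ gives $y(K\setminus K')\le\tau(C(K)-C(K'))$. Together with Lemma 4(a), this bounds the sum of these measures over $a$ by $2\tau(C(K)-C(K'))$. Integrating against $d\tau/\tau$ and using Lemma 5(b) yields (3). ∎

**Theorem 1.** *Let $0<\epsilon\le1$, $N\ge16$ and $s\ge1$. Every union of $N$ coordinate subspaces of $\ell_1$ of dimension at most $s$ embeds with distortion $1+\epsilon$ into $\ell_1^d$, where*
$$d\le2^{O(1/\epsilon)}\big(\log N+s\sqrt{\log N\log\log N}\big).$$
*The same bound holds for $d_\epsilon(N,s)$.*

*Proof.* We use the reductions at the start of the section. Let $z$ be the coordinatewise maximum of $x$ and $y$, so that $\operatorname{supp}z\in\Delta$. Put $\tilde F(x)=\sum_a\int_0^{x_a}\phi_{a,t}(z)\,dt$, and define $\tilde F(y)$ likewise.

Lemma 6(b) gives $\|\tilde F(x)-\tilde F(y)\|_1=\|x-y\|_1$. Lemma 6(c) gives
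$$\|F(x)-\tilde F(x)\|_1+\|F(y)-\tilde F(y)\|_1\le\tfrac4T\big(\|z-x\|_1+\|z-y\|_1\big)=\tfrac4T\|x-y\|_1.$$
Thus $F$ preserves the distance up to a factor $1\pm4/T$.

The support of $F(x)-F(y)$ consists of strings of length at least 8, with total length at most $B'=96e^TB$. Apply Lemma 1 to all such sets of strings, with length as weight and $r=T$. The failure probability is at most
$$\prod_w\big(1+4^{-|w|}\big)-1\le\exp\Big(\sum_{\ell\ge8}2^{-\ell}\Big)-1<1.$$
So some map $\Pi\circ F$ has dimension $O(T^2e^TB)$ and distortion at most $(1+4/T)/(1-6/T)\le1+\epsilon$. Rescaling makes it non-contracting. ∎

## 5 Lower bounds

Throughout this section, $\epsilon\le\epsilon_0$ for a sufficiently small absolute constant $\epsilon_0\le0.01$. Vectors have $s\ge200$ attributes, and a vector is *full* if none is missing. For $I\subseteq[s]$, the vector $u_I$ is obtained from $u$ by erasing the attributes outside $I$. We write $u^{-j}=u_{[s]-j}$. The *closure* of a set $\mathcal Y$ of full vectors is $\{u_I:u\in\mathcal Y,\ I\subseteq[s]\}$.

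### 5.1 The structure of a short sketch

Let $I,I'$ be independent uniform subsets of $[s]$. For $g:2^{[s]}\to\mathbb R$, put
$$v_i(g)=\mathbb E[g(I+i)-g(I-i)],\quad\mathsf I(g)=\sum_i\mathbb E|g(I+i)-g(I-i)|,\quad\mathsf V(g)=2\,\mathbb E|g(I)-g(I')|.$$

**Lemma 7.** $\max_i|v_i(g)|\ge\mathsf I(g)-18\alpha\,(\mathsf I(g)-\mathsf V(g))$.

*Proof.* Each of $v_i(g)$, $\mathsf I(g)$ and $\mathsf V(g)$ is the integral over $y$ of the same quantity for the indicator $b$ of $\{g>y\}$. For such a $b$, they are a level-one Fourier coefficient, the total influence and the variance of $2b-1$. Hence $\delta=\mathsf I(b)-\mathsf V(b)$ bounds the Fourier weight of $2b-1$ above level one.

Call $b$ *good* if $\alpha\delta<1/8$ and $2b-1$ is $\alpha\delta$-close to a signed coordinate. All good $b$ have the same signed coordinate $\sigma x_i$. This is because the level sets are nested, whereas of two different signed coordinates each exceeds the other with probability at least $1/4$. If there is no good $b$, choose $\sigma$ and $i$ arbitrarily.

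For good $b$ we have $\sigma v_i(b)\ge1-2\alpha\delta\ge\mathsf I(b)-3\alpha\delta$. For any other $b$, Fact 1 gives $\mathsf V(b)\le8\alpha\delta$. Then $\mathsf I(b)\le9\alpha\delta$, and so $\sigma v_i(b)\ge-\mathsf I(b)\ge\mathsf I(b)-18\alpha\delta$. Integrating over $y$ proves the claim. ∎

Given a map $f$ into $\mathbb R^d$, put $\tau=s/(100d)$ and define
$$v_i(u)=\mathbb E_I[f(u_{I+i})-f(u_{I-i})],\qquad z_i(u)=\sum_{m=1}^d\Big(|v_i(u)_m|-\max\big\{\tau,\ \max_{i'\ne i}|v_{i'}(u)_m|\big\}\Big)_+.$$
Informally, $z_i(u)$ is close to one when attribute $i$ is represented by a few large coordinates of its own.

**Lemma 8.** *If $f$ is an $\epsilon$-sketch of the closure of $\mathcal Y$, then $0\le z_i\le1+\epsilon$ on the closure, and:*

*(a) $\sum_iz_i(u)\ge0.98s$ for every $u\in\mathcal Y$;*

*(b) $\sum_i|z_i(u)-z_i(u^{-j})|\le5$ for every $u\in\mathcal Y$ and every $j$;*

*(c) for fixed $i$ and fixed $u^{-i}$, at most $\Lambda=2s^{200d/s}$ values of $u_i$ give $u\in\mathcal Y$ and $z_i(u)>0.9$.*

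*Proof.* We have $0\le z_i\le\|v_i\|_1\le1+\epsilon$.

(a) Apply Lemma 7 to $g_m(I)=f(u_I)_m$ for each coordinate $m$. The sketch property gives $s\le\sum_m\mathsf I(g_m)\le(1+\epsilon)s$ and $\sum_m\mathsf V(g_m)\ge s$. Hence
$$\sum_m\max_i|v_i(u)_m|\ge(1-18\alpha\epsilon)s.$$
Coordinate $m$ contributes at least $2\max_i|v_i(u)_m|-\sum_i|v_i(u)_m|-\tau$ to $\sum_iz_i(u)$. The total is at least $(0.99-37\alpha\epsilon)s\ge0.98s$.

(b) Put $G(I)=f(u_{I+j})-f(u_{I-j})$ and $\gamma_m=\mathbb E|G(I)_m|$, so that $\sum_m\gamma_m\le1+\epsilon$. We have
$$v_i(u)-v_i(u^{-j})=\begin{cases}\frac12\mathbb E[G(I+i)-G(I-i)],&i\ne j,\\ \mathbb E\,G(I),&i=j.\end{cases}$$
In both cases, coordinate $m$ has absolute value at most $\gamma_m$. So the $m$-th summand of each $z_i$ changes by at most $2\gamma_m$. That summand is non-zero for at most one $i$ at $u$, and for at most one $i$ at $u^{-j}$. The total change is thus at most $4\sum_m\gamma_m\le5$.

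(c) For each such value $b$, let $u^b$ be the resulting vector, and put
$$J_b=\{m:|v_i(u^b)_m|>\tau\},\qquad p_b(I)=f(u^b_{I+i})-f(u^b_{I-i}).$$
Then $|J_b|\le w:=200d/s\le d$. The mean of $p_b(I)$ has $\ell_1$ mass above $0.9$ on $J_b$, so the expected mass of $p_b(I)$ outside $J_b$ is at most $0.11$. Hence there is an $I$ for which at least half of the values $b$ have mass at most $0.22$ outside $J_b$.

The vector $u^b_{I-i}$ does not depend on $b$, so $\|p_b(I)-p_{b'}(I)\|_1\ge1$ for $b\ne b'$. For that half of the values, the restrictions of $p_b(I)$ to $J_b$ are therefore $\frac12$-separated and have norm at most 2. There are at most $(ed/w)^w$ possible sets $J_b$, and by comparing volumes each carries at most $9^w$ such vectors. Finally, $(9ed/w)^w\le s^w$. ∎

This already settles the oblivious case.

**Proposition 1.** *Let $\epsilon\le\epsilon_0$, $200\le s\le\frac13\log N$ and $c=\lfloor N^{1/3}\rfloor$. Suppose that a random map $f:\{0,\dots,c\}^s\to\mathbb R^d$ is an $\epsilon$-sketch of each fixed set of at most $N$ points with probability at least $1/2$. Then $d=\Omega(s\log N/\log s)$.*

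*Proof.* For full $u$, let $\mathcal Y_u$ consist of the full vectors within distance one of $u$. Its closure has at most $sc2^s\le N$ points. Fix an $f$ that succeeds on this closure for at least half of all $u$.

For each successful $u$, Lemma 8(a) gives $z_i(u)>0.9$ for at least half of the indices $i$. This yields at least $sc^s/4$ pairs $(u,i)$. By Lemma 8(c) there are at most $sc^{s-1}\Lambda$ such pairs. Hence $\Lambda\ge c/4$. ∎

### 5.2 The hard dataset

Let $D$ be a sufficiently large power of 4, and let $200\le s\le D/2$. Put
$$L=2\log D,\qquad k=\big\lfloor10^{-9}\sqrt D/\log^2D\big\rfloor.$$
The categories are the elements of $\{\pm1\}^k$. Each attribute will observe a Gaussian curve at a random time. Most attributes look early and are correlated with many others, while an attribute that looks late is independent of the rest.

Let $W_j$ be a $k\times D$ matrix whose rows are distinct vectors of the $j$-th basis of Fact 4. Then $W_jW_j^\top=I_k$, and $\|W_iW_j^\top\|_F=k/\sqrt D$ for $i\ne j$. Define $\gamma:[0,L]\to\mathbb R^{L+1}$ by
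$$\gamma(l+x)=\cos(\pi x/2)\,e_l+\sin(\pi x/2)\,e_{l+1}\qquad(l=0,\dots,L-1,\ \ 0\le x\le1).$$
The kernel $\kappa(t,t')=\langle\gamma(t),\gamma(t')\rangle$ satisfies $\kappa(t,t)=1$ and $|\partial_t\kappa|\le2$. It vanishes when $|t-t'|\ge2$.

Draw the following independently:

- *clocks* $E_{j,a}$ for $j\in[s]$ and $a\in\{\pm1\}^k$, each exponential with mean one;
- *times* $t_1,\dots,t_s$, each with density $e^{-t}/(1-e^{-L})$ on $[0,L]$;
- a $D\times(L+1)$ matrix $G$ of independent standard Gaussians.

Put $Y_j=W_jG\gamma(t_j)$. Given the times, each $Y_j$ is standard Gaussian in $\mathbb R^k$, and
$$\operatorname{Cov}(Y_i,Y_j)=\kappa(t_i,t_j)\,W_iW_j^\top.$$
Finally, draw the attributes $u_j$ independently from $P_j(\cdot\mid Y_j)$, where
$$P_j(a\mid y)\propto e^{2\langle a,y\rangle}/E_{j,a}^2.$$
We compare $P_j$ with the product distribution $p(a\mid y)\propto e^{\langle a,y\rangle}$. The clocks concentrate $P_j$ on few values while keeping it smooth in $y$.

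**Lemma 9.** *Fix $y$ and take expectations over the clocks.*

*(a) $\mathbb E\,P_j(a\mid y)\le2p(a\mid y)$.*

*(b) The expected mass of $P_j(\cdot\mid y)$ outside its $m$ most likely values is at most $2/m$.*

*Proof.* Write $p_a=p(a\mid y)$ and $T_a=E_{j,a}/p_a$. Then $P_j(a\mid y)\propto T_a^{-2}$, and the $T_a$ are independent exponentials with rates $p_a$.

(a) Let $T'=\min_{b\ne a}T_b$. For $x\ge1$,
$$\Pr[T_a\le xT']=\frac{xp_a}{xp_a+1-p_a}\le xp_a.$$
Since $P_j(a\mid y)\le\min\{1,(T'/T_a)^2\}$, its expectation is at most $\int_0^1p_ax^{-1/2}\,dx=2p_a$.

(b) Realise $T_a$ as the first arrival of mark $a$ in a marked Poisson process of rate one, with arrival times $\Gamma_1<\Gamma_2<\cdots$. The smallest $T_a$ equals $\Gamma_1$, and the $r$-th smallest is at least $\Gamma_r$. So the $r$-th most likely value has mass at most $(\Gamma_1/\Gamma_r)^2$, whose mean is $2/(r(r+1))$. Sum this over $r>m$. ∎

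**Lemma 10.** *There is a set $\mathcal Y$ of full vectors, determined by the clocks alone, such that $\Pr[u\notin\mathcal Y]\le D^{-10}$ and the closure of $\mathcal Y$ always has at most $2^{O(D\log^2D)}$ points.*

*Proof.* Consider all pairs $(\tilde G,\tilde t)$ whose entries are multiples of $D^{-5}$, with those of $\tilde G$ in $[-D,D]$ and those of $\tilde t$ in $[0,L]$. Write $\tilde Y_j=W_j\tilde G\gamma(\tilde t_j)$. Put $u$ in $\mathcal Y$ if, for some such pair, every $u_j$ is among the $D^{12}$ most likely values of $P_j(\cdot\mid\tilde Y_j)$. The closure has at most
$$D^{O(DL+s)}\cdot D^{12s}\cdot2^s=2^{O(D\log^2D)}$$
points.

Except with probability at most $D^{-20}$, all entries of $G$ lie in $[-D,D]$. In that case, rounding $(G,t)$ towards zero gives a pair with $\|Y_j-\tilde Y_j\|_1\le1$ for all $j$. This implies $P_j(a\mid Y_j)\le e^4P_j(a\mid\tilde Y_j)$. The rounded pair is independent of the clocks, so Lemma 9(b) gives
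$$\Pr[u\notin\mathcal Y]\le D^{-20}+2e^4sD^{-12}\le D^{-10}.\qquad∎$$

Let $\bar u_j$ be the mean of $P_j(\cdot\mid Y_j)$. For $i\ne j$, define the *interaction*
$$\xi_{ij}=(u_i-\bar u_i)^\top W_iW_j^\top(u_j-\bar u_j).$$
We always have $|\xi_{ij}|\le4k\le D$. Put $\delta=960k\log D/\sqrt D$, so that $\delta L\le2\cdot10^{-6}$.

**Lemma 11.** *With probability at least $1-D^{-10}$, we have $|\xi_{ij}|\le\delta$ for all $i\ne j$.*

*Proof.* Condition on the times, and put $A=W_iW_j^\top$ and $q=12\log D$. Up to sign, each of the four terms in the expansion of $\xi_{ij}$ is a conditional expectation of $u_i^\top Au_j$. Hence $\|\xi_{ij}\|_q\le4\|u_i^\top Au_j\|_q$.

The clocks of $i$ and $j$ are independent, so Lemma 9(a) gives
$$\mathbb E|u_i^\top Au_j|^q\le4\,\mathbb E|a^\top Ab|^q,$$
where $a$ and $b$ are drawn from $p(\cdot\mid Y_i)$ and $p(\cdot\mid Y_j)$, independently given $Y$.

The canonical correlations $\rho_l$ of $Y_i$ and $Y_j$ satisfy $\sum_l\rho_l^2\le k^2/D\le1/4$. The density of $(Y_i,Y_j)$ relative to an independent pair therefore has second moment $\prod_l(1-\rho_l^2)^{-1}\le4/3$. For an independent pair, $a$ and $b$ are independent uniform sign vectors. Cauchy–Schwarz and Fact 2 now give
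$$\mathbb E|a^\top Ab|^q\le\sqrt{4/3}\,\big(2q\|A\|_F\big)^q.$$
Thus $\|\xi_{ij}\|_q\le40qk/\sqrt D=\delta/2$. Markov's inequality gives $\Pr[|\xi_{ij}|>\delta]\le2^{-q}=D^{-12}$, and a union bound finishes the proof. ∎

### 5.3 The dataset has no short sketch

Suppose that, for every outcome of the clocks, the closure of $\mathcal Y$ has an $\epsilon$-sketch of dimension $d$. Choose one for each of the finitely many possible sets $\mathcal Y$. Let $z_i$ be the functions of Lemma 8, extended by zero outside the closure. They depend on the clocks, but not on $G$ or the times. Put
$$\zeta_i(x)=\mathbb E[z_i(u)\mid t_i=x].$$
The next lemma says that the sketch treats early and late attributes almost alike.

**Lemma 12.** $\sum_i\int_0^L|\zeta_i'(x)|\,dx\le0.01s$.

*Proof.* Put $\Phi_i(t)=\mathbb E[z_i(u)\mid t_1,\dots,t_s]$. For fixed clocks, the function
$$y\mapsto\sum_uz_i(u)\prod_jP_j(u_j\mid y_j)$$
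is smooth with bounded derivatives. The gradient of $\log P_j(u_j\mid\cdot)$ at $Y_j$ is $2(u_j-\bar u_j)$. Changing $t_i$ changes only the covariances between $Y_i$ and the other $Y_j$. So for non-integer $t_i$, Fact 3 gives
$$\partial_{t_i}\Phi_i=4\sum_{j\ne i}\partial_{t_i}\kappa(t_i,t_j)\;\mathbb E[z_i(u)\,\xi_{ij}\mid t].\tag{4}$$
In particular, the continuous function $\zeta_i$ is Lipschitz.

Given the clocks, the times, $Y$ and $u^{-j}$, the interaction $\xi_{ij}$ has mean zero. We may therefore replace $z_i(u)$ by $z_i(u)-z_i(u^{-j})$ in the $j$-th term of (4).

The density of $t_i$ at $x$ is at least $e^{-x}$, and the $j$-th term vanishes unless $t_i\le t_j+2$. Consequently,
$$\sum_i\int_0^L|\zeta_i'|\le\sum_i\mathbb E\big[e^{t_i}|\partial_{t_i}\Phi_i|\big]\le8e^2\sum_j\mathbb E\Big[e^{t_j}\sum_{i\ne j}|z_i(u)-z_i(u^{-j})|\,|\xi_{ij}|\Big].$$
By Lemmas 8(b), 10 and 11, the inner sum is at most $5\delta$ outside an event of probability at most $2D^{-10}$. It never exceeds $D^2$. Since $\mathbb E\,e^{t_j}\le2L$ and $e^L\le D^3$, the right-hand side is at most
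$$8e^2s\,(10\delta L+2D^{-5})\le0.01s.\qquad∎$$

**Theorem 2.** *For $0<\epsilon\le\epsilon_0$, $N\ge16$ and $1\le s\le\log N$,*
$$d_\epsilon(N,s)=\Omega\Big(\log N+\frac{s\sqrt{\log N}}{(\log\log N)^6}\Big).$$

*Proof.* We first work in the setting above. Lemmas 8(a) and 10 give $\sum_i\mathbb E\,\zeta_i(t_i)\ge0.97s$. By Lemma 12, some $i$ satisfies
$$\zeta_i(L)\ge0.96.\tag{5}$$

Condition on $t_i=L$. The probability that another time exceeds $L-2$ is at most $2se^{2-L}\le e^2/D$. If none does, then $Y_i$ is independent of the other $Y_j$. Given the clocks, $u_i$ is then independent of $u^{-i}$, with distribution $\pi(a)=\mathbb E_yP_i(a\mid y)$ for standard Gaussian $y$.

This distribution is spread out. For independent standard Gaussians $y,y'$, Lemma 9(a) gives
$$\mathbb E\sum_a\pi(a)^2\le2\,\mathbb E_{y,y'}\sum_a\min\{p(a\mid y),p(a\mid y')\}\le2\sum_a\Big(\mathbb E_y\sqrt{p(a\mid y)}\Big)^2=2\beta^k.$$
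Here $\beta$ is the value of the last sum for $k=1$. It is an absolute constant, and $\beta<1$ by the strict form of Jensen's inequality.

By Lemma 8(c), the event $z_i(u)>0.9$ requires $u_i$ to lie in a set of at most $\Lambda$ values, determined by the clocks and $u^{-i}$. By Cauchy–Schwarz, such a set has $\pi$-mass at most $(\Lambda\sum_a\pi(a)^2)^{1/2}$. Hence
$$\zeta_i(L)\le0.9+e^2/D+\sqrt{2\Lambda\beta^k}.$$
Together with (5), this forces $\Lambda\beta^k=\Omega(1)$. Since $\Lambda=2s^{200d/s}$, we obtain
$$d=\Omega\Big(\frac{sk}{\log s}\Big)=\Omega\Big(\frac{s\sqrt D}{\log^3D}\Big).\tag{6}$$

Now let $N$ be large and $200\le s\le\log N$. Choose a power of 4 with $D=\Theta(\log N/(\log\log N)^2)$, small enough that the closures in Lemma 10 have at most $N$ points. Use the construction with
$$s'=\min\{s,D/2\}=\Omega\big(s/(\log\log N)^2\big)$$
attributes. All the closures have $\epsilon$-sketches of dimension $d_\epsilon(N,s)$, so (6) gives the second term of the theorem.

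For the first term, take $N$ vectors with one attribute and distinct categories. Their sketches are 1-separated and lie in a ball of radius 2, so $N\le5^d$. This bound also covers the cases $s<200$ and bounded $N$. ∎

## 6 Conclusion

For fixed small $\epsilon$ and density $s\le\log N$, the best data-dependent $\ell_1$ sketch has worst-case dimension $\log N+s\sqrt{\log N}$, up to powers of $\log\log N$. Learning lowers the cost of an attribute from about $\log N$ coordinates to about $\sqrt{\log N}$, and no method can lower it further in this range.

Three questions remain open. For $s>\log N$ the upper bound still holds, but we have no matching lower bound, because the closure of a single full vector already has $2^s$ points. Our lower bound also needs distortion close to one, and we do not determine the answer for large constant distortion. Finally, the code length in Lemma 2 comes from a fixed-point theorem, and it would be useful to compute a comparable sketch in polynomial time.
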